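# Composition of Irreversible Rewriting in Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when consecutive sesqui-pushout rewrites of a hierarchy can be replaced by one application of a rule hierarchy. Harmer and Oshurko stated that their composed rule hierarchy does this in an adhesive category whenever the first of two rewrites is reversible. We show that this statement fails, because the rewritten arrows need not be uniquely determined. We replace it by a theorem for any number of rewrites that assumes neither reversibility nor adhesivity. The category needs pullbacks, and stable pushouts along matches that preserve matches. Each rewrite must either determine its arrows locally, or the composite must cover the restrictive side-effects of all later rewrites.

For hierarchies of finite multigraphs or simple graphs, we compose every sequence of rewrites. Beyond what the rules match, the composite needs only the vertices whose type is cloned and which later lose a neighbour, together with their types. The resulting size bound is attained. For multigraphs, finding a smallest composite is NP-hard.

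## 1 Introduction

The aim of this paper is to compress a sequence of updates to a hierarchy of graphs into one small update. A hierarchy [9] is a commutative diagram whose arrows express typing, as when a data graph is typed by a schema. Harmer and Oshurko [10] represent an update by a *rule hierarchy*, which applies a sesqui-pushout (SqPO) rule to every object. It is *applicable* if the arrows between the rewritten objects can be restored in exactly one way. Their main theorem [10, Section 3.3] concerns two consecutive rewrites in an adhesive category, the first being reversible. It states that the composed rule hierarchy is applicable and produces the same result.

A composite must (1) produce the right objects, (2) determine the right arrows, and (3) be small. The difficulty lies in combining the last two requirements. Suppose that one update refines the type *person* into *author* and *reviewer*, and that the links of each person determine his or her new type. If a second update deletes the entities at the other end of these links, the composite has lost the information that determined the retyping.

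We turn this observation into a counterexample to the theorem of [10]. In the example, no rule hierarchy of bounded size has the effect of two fixed rule hierarchies, although the first is applied reversibly (Proposition 11). We then prove two composition theorems.

* Theorem 13 composes any number of possibly irreversible rewrites, under an assumption (A) on the category that is weaker than adhesivity. Each rewrite must be *local*, or the composite must cover the side-effects of the later restrictive phases. For two rewrites, it is enough that the *second* is reversible.
* Theorem 16 composes arbitrary rewrites of hierarchies of finite graphs. The left-hand side consists of the matched elements, the *critical* vertices and their types. A vertex is critical if it is never matched, its type is cloned, and one of its neighbours is later deleted.

Section 4.2 shows how far the second theorem is optimal. Section 5 gives two consequences for audit trails, assuming also that pushouts along matches are pullbacks.

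### Related work

SqPO rewriting was introduced in [5] and its reversible variant in [6]. Composition was studied for special classes of rules in [2, 13] and for a reversible first rewrite in [10]. Behr, Harmer and Krivine [3, 4] then proved concurrency theorems for arbitrary SqPO rules on individual objects, notably in quasi-topoi with regular monos as matches. For one object in that setting, our Lemma 8 is essentially the synthesis half of their theorem. The idea of pulling the second match back and taking its image is also theirs. We do not treat the converse, analysis, direction.

Their theorem does not cover hierarchies, because final pullback complements in a category of diagrams are not computed objectwise. Only the local rewrites defined below are guaranteed to be SqPO rewrites of diagrams, and for these Theorem 13 is close to [3]. Proposition 11 shows that general rewrites behave differently: the size of a composite cannot be bounded in terms of the rules.

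Recording side-effects so as to make an update reversible is part of the framework of [10, 14]. Minimal rules for transformations of individual graphs are known (see e.g. [1]), and Proposition 20 is an analogue for hierarchies. Fixing enough vertices to make a homomorphism unique is a defining set problem; for the complexity of such problems see [8, 11].

## 2 Preliminaries

In this section we fix the categorical setting and describe rewrites in terms of subobjects. We write PB, PO and PBC for pullback, pushout and final pullback complement, and UP for universal property.

### 2.1 SqPO Rewriting

Let $\mathbf C$ be a category with PBs. Let $\mathcal M$ be a class of monos, the *matches*, that contains the isomorphisms and is closed under composition and PB. We assume throughout:

**(A)** POs along $\mathcal M$ exist and are stable under PB, and $\mathcal M$ is stable under PO.

Where we say so, we also assume:

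**(B)** POs along $\mathcal M$ are PBs.

Both hold for all monos in an adhesive category [12] and for regular monos in a quasi-topos [3, Section 2]. Assumption (A) also holds for *all* monos of simple directed graphs, a category that is not adhesive. Indeed, it is a quasi-topos, so its POs are stable. Its monos are the maps injective on vertices, and its POs are computed on vertices as in sets.

A subobject $S\le B$ always means an $\mathcal M$-subobject, and $f^{-1}S$ is its PB along $f:A\to B$. A *lift* of $g:Z\to B$ through $f$ is an arrow $k$ with $fk=g$.

**Definition 1.** Let $f:A\to B$, $S\le B$ and $P\le A$.

* $f$ is *final over* $S$ if, for every $g:Z\to B$, each lift of $g|_{g^{-1}S}$ through $f$ extends uniquely to a lift of $g$.
* $f$ is a *PO along* $P$, with *outcome* $R\le B$, if $f$ restricts to $P\to R$ and the resulting square is a PO.
* $f$ is *clean over* $S$ if it is a PO along $f^{-1}S$ with outcome $S$.

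Finality is the UP of a PBC. An SqPO rewrite is therefore a diagram

$$
\begin{array}{ccccc}
L&\longleftarrow&P&\longrightarrow&R\\
\downarrow&&\downarrow&&\downarrow\\
X&\xleftarrow{\ d\ }&D&\xrightarrow{\ e\ }&Y
\end{array}\tag{1}
$$

in which $P=d^{-1}L$, $d$ is final over $L$, and $e$ is a PO along $P$ with outcome $R$. The restrictive phase has no side-effects when $d$ is clean over $L$.

For directed multigraphs and simple graphs we speak of *vertices* and *arcs*. The usual constructions of PBCs and POs give three facts about Diagram 1.

* **(G1)** The maps $d$ and $e$ send the vertices outside $P$ bijectively to those outside $L$ and outside $R$, respectively.
* **(G2)** An arc outside $L$ has a preimage under $d$ if both of its ends do.
* **(G3)** Every arc outside $R$ has a preimage under $e$.

The next two lemmas collect mostly standard properties.

**Lemma 2.** *Let $f:A\to B$ be final over $S$.*

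1. *$f$ is final over every $S'\ge S$.*
2. *The PB of $f$ along any $u:B'\to B$ is final over $u^{-1}S$.*
3. *If $f':A'\to A$ is final over $f^{-1}S$, then $ff'$ is final over $S$.*
4. *If $f$ is also final over $S'$, then it is final over $S\cap S'$.*

*Proof.* (1) Given a lift on $g^{-1}S'$, extend its restriction to $g^{-1}S$ uniquely to $Z$. The extension agrees with the given lift, by uniqueness for $g|_{g^{-1}S'}$.

(2) Lifts of $g$ through the PB correspond to lifts of $ug$ through $f$.

(3) Given a lift $k$ on $g^{-1}S$, the arrow $f'k$ extends uniquely to a lift $g':Z\to A$ of $g$. Since $g'^{-1}f^{-1}S=g^{-1}S$, the arrow $k$ extends uniquely to a lift of $g'$.

(4) A lift on $g^{-1}(S\cap S')$ extends uniquely to $g^{-1}S$ by finality over $S'$, and then uniquely to $Z$. ∎

**Lemma 3.** *Let $f:A\to B$ be a PO along $P$ with outcome $R$.*

1. *$f$ is a PO along every $P'\ge P$, with outcome $R+_PP'$.*
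2. *The PB of $f$ along any $u:B'\to B$ is a PO along the preimage of $P$, with outcome $u^{-1}R$.*
3. *If $S\le B$ and $f^{-1}S\le P$, then $S\le R$.*
4. *If $f':B\to C$ is a PO along $S$ and $f^{-1}S\le P$, then $f'f$ is a PO along $P$.*

*Moreover, Lemma 2(1)–(3) hold with "clean" in place of "final".*

*Proof.* Part (1) is PO cancellation; the arrow $R+_PP'\to B$ is a PO of $P'\to A$, so it lies in $\mathcal M$. Part (2) is stability.

For (3), apply (2) to $S\to B$. Then $R\cap S\to S$ is a PO of the isomorphism $P\cap f^{-1}S\to f^{-1}S$, so it is an isomorphism. For (4), parts (3) and (1) show that $f'$ is a PO along $R$, and we paste the two squares.

Cleanness is stable under PB by (2), and under composition by pasting. If $f$ is clean over $S\le S'$, then (2) gives $S'=S+_{f^{-1}S}f^{-1}S'$, so $f$ is clean over $S'$ by (1). ∎

### 2.2 Hierarchies and Rule Hierarchies

Fix a finite directed acyclic graph, the *skeleton*. A *hierarchy* $X$ assigns an object $X_v$ to each node $v$ and an arrow $X_{st}:X_s\to X_t$ to each edge $(s,t)$, so that parallel paths agree. Morphisms are natural transformations, and sub-hierarchies are those that lie in $\mathcal M$ at every node. PBs, and POs along sub-hierarchies, are computed nodewise. Hence Lemma 3 also holds for hierarchies.

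**Definition 4.** Let $h:A\to B$, $q:B\to W$ and $P\le A$. The arrow $h$ is *$q$-rigid on $P$* if $qk=qh$ and $k|_P=h|_P$ imply $k=h$. It is *stably* $q$-rigid on $P$ if $hu$ is $q$-rigid on $u^{-1}P$ for every $u:Z\to A$.

Both properties persist when $P$ is enlarged.

**Definition 5.** A *rewrite* $X\Rightarrow Y$ is a commutative diagram of hierarchies of the form (1), whose vertical arrows are sub-hierarchies, such that:

* **(R1)** $P=d^{-1}L$, and $d_v$ is final over $L_v$ for every node $v$;
* **(R2)** $e$ is a PO along $P$ with outcome $R$;
* **(R3)** $D_{st}$ is $d_t$-rigid on $P_s$ for every edge $(s,t)$.

It is *reversible* if its mirror image is also a rewrite. It is *local at $(s,t)$* if $D_{st}$ is stably $d_t$-rigid on $P_s$, and *local* if this holds at every edge.

The top row is a rule hierarchy in the sense of [10]. Condition (R3) is the uniqueness required by their definition of applicability, and reversibility is also as in [10]. We make explicit that $D$ and $Y$ are hierarchies, which is automatic for the one-edge skeleton of their theorem.

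**Remark 6.** A rewrite is local at $(s,t)$ if $d_t$ is mono. It is also local there if $L_s=X_{st}^{-1}L_t$, by the uniqueness clause in the finality of $d_t$. The latter condition holds for the liftings used in backward propagation [9].

## 3 Composition of Rewriting in Hierarchies

In this section we first construct rule hierarchies that produce the right objects. We then show that they may fail to determine the arrows, and give conditions under which they succeed.

### 3.1 Envelopes

Fix consecutive rewrites, or *steps*, $X^0\Rightarrow\dots\Rightarrow X^n$. Step $i$ has top row $L^i\leftarrow P^i\to R^i$ and bottom row $X^{i-1}\xleftarrow{d^i}D^i\xrightarrow{e^i}X^i$. Put

$$D=D^1\times_{X^1}\cdots\times_{X^{n-1}}D^n,$$

with projections $p^i:D\to D^i$. The *total span* is $X^0\xleftarrow{d}D\xrightarrow{e}X^n$, where $d=d^1p^1$ and $e=e^np^n$.

**Definition 7.** A *composite* is a rewrite whose bottom row is the total span. An *envelope* is a family of sub-hierarchies $F^i\le X^{i-1}$, for $1\le i\le n$, such that $L^i\le F^i$ and, for $i<n$,

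$$(e^i)^{-1}F^{i+1}\le(d^i)^{-1}F^i .$$

The total span, used as its own rule, is a composite, but it stores the whole hierarchy. Envelopes provide smaller candidates. When subobjects have images and unions, as in quasi-topoi and graphs, there is a least envelope:

$$F^n=L^n,\qquad F^i=L^i\cup d^i\big((e^i)^{-1}F^{i+1}\big).\tag{2}$$

We call its first member the *footprint*.

**Lemma 8.** *Let $F$ be an envelope and put $P=d^{-1}F^1$. Then:*

1. *$(p^i)^{-1}P^i\le P$ for all $i$;*
2. *each $d_v$ is final over $F^1_v$, and $e$ is a PO along $P$;*
3. *if $d^i_v$ is clean over $F^i_v$ for all $i$, then $d_v$ is clean over $F^1_v$.*

*Proof.* For $n=1$, use Lemmas 2(1) and 3(1). For $n>1$, let $X^1\xleftarrow{d'}D'\xrightarrow{e'}X^n$ be the total span of steps $2,\dots,n$, to which we apply induction. Write $p:D\to D^1$ and $p':D\to D'$ for the projections. Put $P'=d'^{-1}F^2$ and $Q=(d^1)^{-1}F^1$, so that $P=p^{-1}Q$. The envelope conditions give

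$$p^{-1}P^1\le P,\qquad p'^{-1}P'=p^{-1}(e^1)^{-1}F^2\le P.\tag{3}$$

Part (1) follows.

The arrow $p_v$ is a PB of $d'_v$. It is therefore final over $(e^1_v)^{-1}F^2_v$, and so over $Q_v$. Since $d^1_v$ is final over $F^1_v$, so is $d_v=d^1_vp_v$. The same argument with "clean" proves (3).

Finally, $e^1$ is a PO along $Q$, so its PB $p'$ is a PO along $P$. As $e'$ is a PO along $P'$, the inequalities (3) and Lemma 3(4) show that $e=e'p'$ is a PO along $P$. ∎

Every envelope thus yields a rule hierarchy $F^1\leftarrow P\to R$ satisfying (R1) and (R2).

**Remark 9.** This includes the construction of [10]. Let $\mathbf C$ be adhesive, $n=2$, and the first step reversible. Their objects $H$, $P_1^H$ and $L$ are

$$F^2=R^1\cup L^2,\qquad Q=(e^1)^{-1}F^2,\qquad F^1=L^1+_{P^1}Q.$$

By Lemma 3(1) and (B), we have $F^1\le X^0$ and $(d^1)^{-1}F^1=Q$. So this is an envelope, and Lemma 8 produces their composed rule hierarchy.

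### 3.2 Reversibility Does Not Suffice

**Example 10.** We use graphs and the skeleton $s\to t$. Let $\kappa:T^1\to T^0$ be a homomorphism, and let $G\to T^0$ have exactly one lift through $\kappa$. Let $W$ be a set of vertices of $G$. Starting from $X^0=(G\to T^0)$, perform two steps.

1. At $t$, apply $T^0\xleftarrow{\kappa}T^1\xrightarrow{\mathrm{id}}T^1$ through the identity match. At $s$, apply the empty rule.
2. At $s$, delete the vertices of $W$. At $t$, apply the identity rule on their types.

The first step satisfies (R3) because the lift is unique. It is reversible: each of its squares has two parallel identities, so is both a PO and a PBC, and $e^1_t$ is an identity. The second step satisfies (R3) because $d^2_t$ is an identity. The total span has $D=X^2=(G-W\to T^1)$ and $d_t=\kappa$.

Now fix $m\ge2$ and $N\ge1$, and make the following choices, where $1\le c\le m$ and $1\le l\le N$.

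* $T^0$ consists of the arcs $A_c\to B$.
* $T^1$ consists of the arcs $A_c\to B_c$, and $\kappa$ identifies the $B_c$.
* $G$ consists of the arcs $a_c\to b_{c,l}$, typed by $A_c\to B$.
* $W=\{a_1,\dots,a_m\}$.

The unique lift sends $b_{c,l}$ to $B_c$. The graph $G-W$ has $mN$ isolated vertices, $N$ of each type $B_c$. The two rule hierarchies do not depend on $N$.

The composed rule hierarchy of [10] has $L_s=W$ and $P_s=\emptyset$. There are $m^{mN}$ lifts of $G-W\to T^0$ through $\kappa$, so it is not applicable. Since multigraphs form an adhesive category, the theorem of [10, Section 3.3] is false as stated.

No other construction of bounded size can repair this, even if it uses a different span. We write $|H|$ for the number of vertices of a graph $H$.

**Proposition 11.** *With the choices above, every rewrite from $X^0$ to a hierarchy isomorphic to $X^2$ has $|L_s|\ge(m-1)N$. Every composite has $|L_s|=m+mN$.*

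*Proof.* Consider such a rewrite, in the notation of Diagram 1. The graph $D_s$ has no arcs, since it maps to $G-W$. Suppose that some $b_{c,l}$ is outside $L_s$. By (G1), it has a preimage $z$ outside $P_s$. Since $z$ is isolated, we may redefine $D_{st}(z)$ to be any preimage of $B$. By (R3), $B$ therefore has exactly one preimage $B'$ in $D_t$.

By (G1), the vertices $b_{c,l}$ outside $L_s$ then become distinct vertices of the result, all of type $e_t(B')$. Hence there are at most $N$ of them.

In a composite, $B$ has $m\ge2$ preimages, so all the $b_{c,l}$ lie in $L_s$. So do the deleted vertices $a_c$, by (G1). ∎

### 3.3 The Synthesis Theorem

The example shows that rigidity can be lost by precomposition. It survives precomposition with a suitable PO.

**Lemma 12.** *Let $h:A\to B$ be $q$-rigid on $S$. Let $f:A'\to A$ be a PO along $P$, with $f^{-1}S\le P$. Then $hf$ is $q$-rigid on $P$.*

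*Proof.* Let $R$ be the outcome of $f$, so that $S\le R$ by Lemma 3(3). Suppose that $qk=qhf$ and $k|_P=hf|_P$. The UP of the PO gives $k':A\to B$ with $k'f=k$ and $k'|_R=h|_R$. The arrows $qk'$ and $qh$ agree on both legs of the PO, so they are equal. Rigidity gives $k'=h$, whence $k=hf$. ∎

**Theorem 13 (Synthesis).** *Assume (A), and let $F$ be an envelope of $X^0\Rightarrow\dots\Rightarrow X^n$. Suppose that, for every edge $(s,t)$ and every $i<n$, at least one of the following holds:*

* *(a) step $i$ is local at $(s,t)$;*
* *(b) $d^j_s$ is clean over $F^j_s$ for every $j>i$.*

*Then $F^1$ is the left-hand side of a composite: the rule hierarchy of Lemma 8 is applicable to $X^0$ and produces $X^n$. If all steps are local, this composite is local.*

*Proof.* By Lemma 8, only (R3) and locality remain. For $n=1$, both persist on enlarging $P^1$. Let $n>1$. We use the notation of the proof of Lemma 8 and apply induction to steps $2,\dots,n$.

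Fix an edge $(s,t)$. We claim that

$$
D^1_{st}p_s\ \text{ is $d^1_t$-rigid on }P_s,
\qquad
D'_{st}p'_s\ \text{ is $d'_t$-rigid on }P_s. \tag{4}
$$

If (a) holds for $i=1$, the first claim follows from locality and (3). If (b) holds, then $d'_s$ is clean over $F^2_s$ by Lemma 8(3). Its PB $p_s$ is then clean over $(e^1_s)^{-1}F^2_s$, and so over $Q_s$. Thus $p_s$ is a PO along $P_s$, and the first claim follows from Lemma 12 and (3).

For the second claim, $D'_{st}$ is $d'_t$-rigid on $P'_s$ by induction. We saw in Lemma 8 that $p'_s$ is a PO along $P_s$, so Lemma 12 and (3) apply again.

Now let $k:D_s\to D_t$ agree with $D_{st}$ on $P_s$ and satisfy $d_tk=d_tD_{st}$. Since $d_t=d^1_tp_t$ and $p_tD_{st}=D^1_{st}p_s$, the first claim gives $p_tk=p_tD_{st}$. Consequently

$$d'_tp'_tk=e^1_tp_tk=e^1_tp_tD_{st}=d'_tD'_{st}p'_s .$$

The second claim gives $p'_tk=D'_{st}p'_s=p'_tD_{st}$. By the UP of the PB $D_t$, we have $k=D_{st}$.

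If all steps are local, then (3) and induction show that both arrows in (4) are stably rigid. The preceding paragraph then applies to $D_{st}u$ and $u^{-1}P_s$, for any $u:Z\to D_s$. ∎

**Corollary 14.** *Assume (A). Every envelope yields a composite if all steps but the last are local, or if the restrictive phases of all steps but the first have no side-effects. In particular, this holds for an arbitrary rewrite followed by a reversible one.*

*Proof.* The first hypothesis gives (a). The second gives (b), because cleanness over $L^j$ implies cleanness over $F^j$. ∎

Condition (b) can always be met by enlarging the envelope. In a category of presheaves, for instance, an arrow is clean over $S$ exactly when every element outside $S$ has one preimage. It therefore suffices to use (2) after adding to each $L^j$, for $j\ge2$, the sub-hierarchy generated by the elements that step $j$ deletes or clones.

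## 4 Hierarchies of Graphs

In this section $\mathbf C$ is the category of finite directed multigraphs or of finite simple directed graphs, with loops allowed and all monos as matches. We place no condition on the steps, and identify more precisely the context that their composite needs.

### 4.1 Critical Vertices

Let $x=x_0$ be a vertex of $X^0_s$. As long as $x_{i-1}\notin L^i_s$, it has a unique preimage under $d^i_s$; let $x_i$ be the image of this preimage under $e^i_s$. We call $x$ *unmatched* if $x_n$ is defined, and *matched* otherwise.

By (2), the vertices of the footprint are exactly the matched vertices. By (G1), each partial map $x\mapsto x_i$ is injective. So there are at most $\sum_i|L^i_s|$ matched vertices at $s$.

**Definition 15.** An unmatched vertex $x$ of $X^0_s$ is *critical* if there are steps $i<j$ such that:

* step $i$ *clones its type*: for some edge $(s,t)$, the vertex $X^{i-1}_{st}(x_{i-1})$ has at least two preimages under $d^i_t$;
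* step $j$ *deletes a neighbour*: $x_{j-1}$ is adjacent, in either direction, to a vertex with no preimage under $d^j_s$.

Let $K_s$ be the set of critical vertices of $X^0_s$. We write $u\preceq v$ if the skeleton has a path, possibly empty, from $u$ to $v$.

**Theorem 16.** *For any sequence of rewrites of hierarchies of graphs, let $L\le X^0$ consist of the footprint, the critical vertices and their images along the hierarchy. Then $L$ is the left-hand side of a composite, and at every node $v$,*

$$|L_v|\le\sum_{i=1}^n|L^i_v|+\sum_{u\preceq v}|K_u|.\tag{5}$$

*Proof.* The bound follows from the count above. Replacing the first member of the least envelope by $L$ gives an envelope. So Lemma 8 gives (R1) and (R2), with $P=d^{-1}L$.

Suppose that (R3) fails at $(s,t)$, as witnessed by $k\ne D_{st}$. Choose the least $i$ with $p^i_tk\ne p^i_tD_{st}$, and write

$$p=p^i_s,\qquad h=D^i_{st},\qquad g=p^i_tk .$$

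Then $g\ne hp$, but $g$ and $hp$ agree on $P_s$. Moreover,

$$d^i_tg=d^i_thp.\tag{6}$$

For $i=1$ this is the assumption on $k$. For $i>1$ it follows from minimality and $d^ip^i=e^{i-1}p^{i-1}$.

We construct $h'\ne h$ that agrees with $h$ on $P^i_s$ and satisfies $d^i_th'=d^i_th$. This contradicts (R3) for step $i$. Let $Z$ be the set of vertices of $D_s$ on which $g$ and $hp$ differ.

*Case 1: $Z$ is empty.* Then $g$ and $hp$ differ on an arc $\alpha\notin P_s$, which is possible only for multigraphs. By Lemma 8(1), $p\alpha\notin P^i_s$. The arcs $g\alpha$ and $hp\alpha$ have the same ends and, by (6), the same image under $d^i_t$. Define $h'$ by changing the value of $h$ on $p\alpha$ to $g\alpha$.

*Case 2: $Z$ is not empty.* Let $z\in Z$. Since $z\notin P_s$, the vertex $x=d_sz$ is unmatched and not critical. For every $j$ we have $x_{j-1}\notin L^j_s$ and $x_j\notin R^j_s$. By (G1), $p^j_sz$ is the only preimage of $x_{j-1}$ under $d^j_s$, and the only preimage of $x_j$ under $e^j_s$. Hence

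$$pz\notin P^i_s,\qquad p^{-1}(pz)=\{z\}.\tag{7}$$

By (6), $gz$ and $hpz$ are distinct preimages of the type of $x_{i-1}$. As $x$ is not critical, no step $j>i$ deletes a neighbour of it.

We deduce that every arc $\alpha$ incident with $pz$ has a preimage under $p$. Put $\alpha^i=\alpha$.

* Going forwards, suppose that $\alpha^j$ is incident with $p^j_sz$, where $i\le j<n$. The arc $e^j_s\alpha^j$ is incident with $x_j$. So it lies outside $L^{j+1}_s$, and neither of its ends is deleted. By (G2), it has a preimage $\alpha^{j+1}$ under $d^{j+1}_s$, necessarily incident with $p^{j+1}_sz$.
* Going backwards, suppose that $\alpha^j$ is incident with $p^j_sz$, where $1<j\le i$. The arc $d^j_s\alpha^j$ is incident with $x_{j-1}$, so it lies outside $R^{j-1}_s$. By (G3), it has a preimage $\alpha^{j-1}$ under $e^{j-1}_s$, necessarily incident with $p^{j-1}_sz$.

Then $\tilde\alpha=(\alpha^1,\dots,\alpha^n)$ is an arc of $D_s$ with $p\tilde\alpha=\alpha$.

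Define $h'(pz)=gz$ for $z\in Z$, and $h'=h$ on all other vertices. By (7), this is well defined and $h'p=g$ on all vertices of $D_s$. For each arc $\alpha$ with an end in $pZ$, choose a preimage $\tilde\alpha$ and put $h'\alpha=g\tilde\alpha$. On all other arcs put $h'=h$.

The map $h'$ is a homomorphism, because $h'p=g$ on vertices. It satisfies $d^i_th'=d^i_th$ by (6), and it agrees with $h$ on $P^i_s$ by (7). It differs from $h$ on $pZ$. ∎

The sub-hierarchy $L$ is computed from the given steps in polynomial time, without searching for homomorphisms. The bound concerns the left-hand side only, since cloning can make $P$ and $R$ larger.

### 4.2 Limits on the Size of Composites

With the choices of Example 10, the critical vertices are the $mN$ vertices $b_{c,l}$. By Proposition 11, every composite attains (5) at $s$. Even an arbitrary rewrite with the same result must match $(1-1/m)|K_s|$ vertices. Since $m$ and $N$ are arbitrary, the coefficient of $|K_s|$ in (5) cannot be lowered.

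We can also say exactly which second steps never require more than the footprint.

**Proposition 17.** *For an SqPO rewrite $\tau$ of a graph $G$ with match $L$, the following are equivalent.*

1. *No vertex outside $L$ is adjacent to a vertex deleted by $\tau$.*
2. *For any two consecutive rewrites over $s\to t$ whose second step is $\tau$ at $s$, the footprint is the left-hand side of a composite.*

*The equivalence remains true if (2) is restricted to reversible first steps.*

*Proof.* Under (1) there are no critical vertices, so Theorem 16 gives (2).

Conversely, let $x\notin L$ be adjacent to a deleted vertex. Let $G'$ be the subgraph induced by the vertices that $\tau$ does not delete. Form $T$ from $G$ by adding a copy $x'$ of $x$, with a copy at $x'$ of each arc of $G'$ incident with $x$ (loops are copied as loops). Let $\kappa:T\to G$ identify the copies with their originals. The inclusion $G\to T$ is the only section of $\kappa$, because one arc at $x$ has no copy. Over $G'$ there is a second section $\sigma$, which moves only $x$ and its arcs.

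Start from $\mathrm{id}:G\to G$ and perform the reversible first step of Example 10 with this $\kappa$. Then apply the rule $L\leftarrow P\to R$ of $\tau$ at both nodes, through $L\le G\le T$. Write $g^-:G^-\to G$ and $t^-:T^-\to T$ for the restrictive phases. Finality of $t^-$ gives a unique arrow $G^-\to T^-$ that lies over the inclusion and is the identity on $P$. So this second step is a rewrite.

The footprint at $s$ is $L$. The total span has $D=(G^-\to T^-)$ and $d_t=\kappa t^-$. The arrow $g^-$ lands in $G'$, and $(\sigma g^-)^{-1}L=P$. By finality, $\sigma g^-$ has a lift $k:G^-\to T^-$ that agrees with $D_{st}$ on $P$. Then $d_tk=g^-=d_tD_{st}$. But $k\ne D_{st}$, as they lie over $x'$ and $x$ at the preimage of $x$. So (R3) fails. ∎

On an individual input, a composite smaller than that of Theorem 16 may exist, but the smallest is hard to find.

**Proposition 18.** *There are two fixed rule hierarchies of multigraphs over $s\to t$ for which the following problem is NP-hard: given consecutive applications of them, the first reversible, and an integer $b$, decide whether some composite has $|L_s|\le b$.*

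*Proof.* Vertex cover is NP-complete for graphs $\Gamma$ of maximum degree three [7]. Greedily colour the edges of $\Gamma$ with colours $c\in\{1,\dots,5\}$, so that adjacent edges differ. We use the two steps of Example 10 with the following data.

* $T^0$ has vertices $A,B$, an arc $A\to B$, and loops $\beta_c,\gamma_c$ at $B$.
* $T^1$ has vertices $A,B_0,\dots,B_5$ and an arc $A\to B_0$. It has one copy of $\beta_c$ from $B_i$ to $B_j$ whenever $(i=c\Leftrightarrow j=c)$, and one copy of $\gamma_c$ as a loop at each $B_i$ with $i\ne c$.
* $G$ has a vertex $a$ of type $A$, and an arc from $a$ to each vertex of $\Gamma$; these vertices have type $B$. Each edge of colour $c$ becomes an arbitrarily oriented arc of type $\beta_c$. Each vertex of $\Gamma$ meeting no edge of colour $c$ gets a loop of type $\gamma_c$.
* $W=\{a\}$.

Lifts through $\kappa$ are determined by their values on vertices. The only lift of $G$ sends all vertices of $\Gamma$ to $B_0$.

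A map of the vertices of $\Gamma$ to the $B_i$ defines a lift of $G-a$ exactly when every vertex sent to $B_c$, with $c\neq0$, meets an edge of colour $c$ whose other end is also sent to $B_c$. These lifts therefore correspond to the matchings of $\Gamma$, and $D_{st}$ corresponds to the empty matching. So $D_{st}$ is rigid on a subgraph if and only if the vertices of that subgraph cover every edge of $\Gamma$.

The left-hand side of every composite thus contains $a$ and a vertex cover. Conversely, for a vertex cover $S$, take the discrete graph $L_s=\{a\}\cup S$ and $L_t=T^0$. Then $(L,L^2)$ is an envelope, and Lemma 8 gives a composite. The least value of $|L_s|$ is therefore one more than the vertex cover number of $\Gamma$. ∎

## 5 Deltas in Audit Trails

In this section we return to a general category and assume both (A) and (B). The audit trails of [10] store the difference between two versions as a composite of reversible rewrites. We first show that Example 10 does not affect this use.

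**Proposition 19.** *Assume (A) and (B). If all steps are reversible and $F$ is an envelope, then $F^1$ is the left-hand side of a reversible composite.*

*Proof.* Put $U^0=F^1$, and define

$$Q^i=(d^i)^{-1}U^{i-1},\qquad U^i=R^i+_{P^i}Q^i\le X^i.$$

This makes sense by induction. If $F^i\le U^{i-1}$, then $P^i\le Q^i$, so Lemma 3(1) applies; for $i<n$, Lemma 3(3) then gives $F^{i+1}\le U^i$.

By (B), $(e^i)^{-1}U^i=Q^i=(d^i)^{-1}U^{i-1}$. Hence $(U^0,\dots,U^{n-1})$ is an envelope of the sequence, $(U^n,\dots,U^1)$ is an envelope of its mirror image, and $d^{-1}U^0=e^{-1}U^n=:P$.

By reversibility, all restrictive phases in both directions are clean. Apply Lemma 8 and Theorem 13 in both directions. Then $d$ is nodewise final and clean over $U^0$, and so is $e$ over $U^n$. Each $D_{st}$ is both $d_t$-rigid and $e_t$-rigid on $P_s$. Thus $U^0\leftarrow P\to U^n$ is a reversible composite. ∎

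A sequence need not have a least composite, as the proof of Proposition 18 shows when $\Gamma$ is a single edge. Among local composites, however, there is a canonical choice.

**Proposition 20.** *Assume (A) and (B), and let $X^0$ have finitely many sub-hierarchies. Then there is a local composite whose rule hierarchy is contained in that of every local composite. If all steps are local, its left-hand side is contained in the first member of every envelope.*

*Proof.* The total span, used as its own rule, is a local composite. Let $(L,P,R)$ and $(L',P',R')$ be two local composites. We show that their componentwise intersection is another.

Condition (R1) is Lemma 2(4). For (R2), pull the PO of the first composite back along $R'\to X^n$. Since $e^{-1}R'=P'$ by (B), this gives

$$R'=P'+_{P\cap P'}(R\cap R').$$

Pasting this square with the PO of the second composite proves (R2).

For locality, let $u:Z\to D_s$. Suppose that $d_tk=d_tD_{st}u$, and that $k$ agrees with $D_{st}u$ on $u^{-1}(P_s\cap P'_s)$. Locality of the second composite, applied to the restriction of $u$ to $u^{-1}P_s$, shows that they agree on $u^{-1}P_s$. Locality of the first then gives $k=D_{st}u$.

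By finiteness, some local composite has least left-hand side $L$. For any other local composite, $L\le L'$ gives $e^{-1}R=P\le P'$, and so $R\le R'$ by Lemma 3(3). The last assertion follows from Theorem 13. ∎

This least local composite depends only on the total span. Up to isomorphism, it is therefore independent of how the steps are grouped.

## 6 Conclusions

We have shown that composition in hierarchies meets an obstacle that is absent for individual objects: a later side-effect can erase the information that determined an earlier retyping. Reversibility of the first rewrite does not prevent this. Under assumption (A), it is enough that the retyping is local or that the later restrictive side-effects are covered. For finite graphs, adding the critical vertices and their types to the footprint always suffices, and in the worst case every critical vertex is needed.

Two questions remain for future work. The first is to identify the analogue of critical vertices in arbitrary categories of presheaves. The second is to determine when an application of a composite to a different hierarchy decomposes into applications of the original rule hierarchies.
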